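# A three-moment dichotomy for the marginal clustering of the enriched Dirichlet process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enriched Dirichlet process for a pair $(X,Y)$ has one precision parameter for the law of $X$ and another, $m(x)$, for each conditional law of $Y$. We ask what the ties among the $Y$'s alone reveal about these parameters. Assume that the base measures are non-atomic, that $m>0$ and that $\int m^6\,d\alpha<\infty$, where $\alpha$ is the base measure for $X$. We show that two such processes give mutually absolutely continuous laws to the infinite partition if the integrals of $m$, $m^2$ and $m^3$ against $\alpha$ agree, and mutually singular laws otherwise. From $n$ observations, these three numbers can be estimated with errors of order $(\log n)^{-1/2}$, $(\log n)^{-1/4}$ and $(\log\log n)^{-1/2}$. We prove local asymptotic normality at these rates, compute the Fisher information and construct estimators that attain it.

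**Keywords:** Bayesian nonparametric inference, enriched Dirichlet process, random partitions, equivalence and singularity, Cox processes, local asymptotic normality

## 1 Motivation

The ties in a sample from a Dirichlet process determine its precision. If the base measure is non-atomic, the number of distinct values among $n$ observations, divided by $\log n$, converges almost surely to that parameter (Korwar and Hollander (1973)). Different precisions therefore give mutually singular laws, and the data eventually overrule a hyperprior.

The enriched Dirichlet process (EDP) of Wade, Mongelluzzo and Petrone (2011) replaces this single parameter by infinitely many. The law of $X$ has precision $\alpha(\mathcal X)$, and the law of $Y$ given $X=x$ has precision $m(x)=\mu(\mathcal Y,x)$. If both coordinates are observed, one can apply the Korwar–Hollander theorem to the $X$'s and then inside each $X$-cluster. This recovers $\alpha(\mathcal X)$ and the whole distribution of $m$.

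Much less is known when $X$ is latent, as when species are counted but their families are not recorded. Wade et al. list the intractability of the $Y$-marginal among the drawbacks of their construction, while Rigon, Scarpa and Petrone (2020) propose marginals of this kind as priors in their own right. We ask which features of the enrichment can still be learned from the ties among the $Y$'s.

For non-atomic base measures and under a sixth moment condition, the answer is exactly three numbers,

$$M_r=\int m(x)^r\,\alpha(dx),\qquad r=1,2,3.$$

Two such EDPs that share these numbers give the same null sets to the infinite partition, so no test can separate them consistently. The three numbers are learned at very different speeds.

| Parameter | Order of the error | Inverse Fisher information |
|---|---|---|
| $M_1$ | $(\log n)^{-1/2}$ | $M_2$ |
| $M_2$ | $(\log n)^{-1/4}$ | $4M_1^{1/2}M_2^{3/2}$ |
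| $M_3$ | $(\log\log n)^{-1/2}$ | $72M_1M_2^2$ |

Section 2 represents the weights of the $Y$-marginal by a Cox process. Section 3 constructs the estimators. Section 4 contains the dichotomy, its consequences for posterior inference, the efficiency theory and a comparison with earlier work. Section 5 gives two examples. All proofs are collected in the Appendix.

## 2 Preliminaries: The marginal partition

Let $\mathbf P\sim EDP(\alpha,\mu)$. That is, $\mathbf P_X\sim DP(\alpha)$ and $\mathbf P_{Y|X}(\cdot\mid x)\sim DP(\mu(\cdot,x))$ for $x\in\mathcal X$, all independently. Throughout, $\alpha$ and every $\mu(\cdot,x)$ are finite, non-zero and non-atomic. The square-breaking construction (Wade et al. (2011), Proposition 4) gives

$$\mathbf P_Y=\sum_{i,j}\pi_i\,\pi_{j|i}\,\delta_{Y^*_{j|i}}. \tag{1}$$

Here $(\pi_i)$ are stick-breaking weights with parameter $\alpha(\mathcal X)$, the $X_i^*$ are i.i.d. from $\alpha/\alpha(\mathcal X)$, and $(\pi_{j|i})_j$ are stick-breaking weights with parameter $m(X_i^*)$. The atoms are almost surely distinct.

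**Definition 1.** *The* precision measure *of the EDP is the measure $\nu=\alpha\circ m^{-1}$ on $(0,\infty)$. Its moments are $M_r=M_r(\nu)=\int m^r\nu(dm)$, so that $M_0=\alpha(\mathcal X)$. We write $\mathcal N$ for the non-zero finite measures on $(0,\infty)$ with $M_6<\infty$, and $\mathcal N_K$ for those with $M_0+M_6\le K$ and $M_1\ge 1/K$.*

Let $Y_1,Y_2,\dots$ be a sample from $\mathbf P_Y$. Its ties define a partition $\Pi$ of $\mathbb N$, with restriction $\Pi_n$ to $\{1,\dots,n\}$. By (1), their laws depend only on $\nu$. We denote them by $Q_\nu$ and $Q_{\nu,n}$.

**Remark 1.** If $\mu(\cdot,x)=m(x)P_{0Y}$ for a fixed $P_{0Y}$, the atoms in (1) are i.i.d. and independent of the weights. Then $\Pi_n$ is sufficient for $\nu$, and our results apply to the sample $Y_1,\dots,Y_n$ itself. Otherwise the values of the $Y$'s may carry further information.

Put

$$g(u)=\exp(-e^{-u}),\qquad h_m(x)=(1-e^{-x})^{m-1}.$$

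Let the *parents* $(x_i,m_i)$ form a Poisson process on $(0,\infty)^2$ with intensity $h_m(x)\,dx\,\nu(dm)$. Each parent independently produces a Poisson process of *children* on $\mathbb R$ with intensity $m_i\,g(y-x_i)\,dy$. All the children together form a Cox process $Z$ with intensity $\lambda(y)=\sum_i m_i\,g(y-x_i)$. Its law is denoted by $\Lambda_\nu$.

**Proposition 1.** *The sum $W=\sum_{z\in Z}e^{-z}$ is $\mathrm{Gamma}(M_0,1)$. The ranked numbers $e^{-z}/W$, $z\in Z$, have the law of the ranked weights in (1).*

We may therefore sample $\Pi$ from these numbers. We will often use the elementary bounds

$$|g(u)-1_{\{u\ge0\}}|\le e^{-|u|},\qquad m\int_0^\tau h_m(x)\,dx\le e^\tau,$$
$$h_m(x)\le2,\qquad |h_m(x)-1|\le C(1+m)e^{-x}\quad(x\ge1). \tag{2}$$

They give $E\lambda(y)=M_1y+O(1)$ for $y\ge1$.

**Remark 2.** The following heuristic, which is not used in the proofs, explains the number three. Near position $t$, Poisson noise hides the fluctuations of $\lambda$ on windows shorter than $\sqrt t$. A window of that length contains about $\sqrt t$ parents, and carries information of order $t^{1-r/2}$ about $M_r$. Summing over windows gives $\int^\infty t^{(1-r)/2}dt$, which diverges exactly when $r\le3$.

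## 3 Finite samples: Estimating three moments

Write $T=\log n$ and

$$\delta_1=T^{-1/2},\qquad\delta_2=T^{-1/4},\qquad\delta_3=(\log T)^{-1/2}.$$

If $N_1,N_2,\dots$ are the block sizes of $\Pi_n$ and $\psi$ is a smooth function, define

$$\hat\zeta(\psi)=-\sum_c\psi'\big(\log(n/N_c)\big).$$

We use two kinds of test function. The first is a smooth plateau $\chi$ with values in $[0,1]$. It is supported in $[T^{3/4},T-T^{3/4}]$, equals one on $[2T^{3/4},T-2T^{3/4}]$, and has $\chi'=O(T^{-3/4})$ and $\chi''=O(T^{-3/2})$. For the second, fix $\varphi\in C_c^\infty(\mathbb R)$ with $\int\varphi=0$ and $\int\varphi^3\ne0$, and put

$$\psi_t(y)=t^{-1/4}\varphi\big((y-t)/\sqrt t\big),\qquad t\in I=[\log T,\;T-T^{3/4}].$$

Let $\hat U_1=\hat\zeta(\chi)$ and $A_1=\int\chi$. For $r=2,3$, let

$$\hat U_r=\int_I\hat\zeta(\psi_t)^r\,t^{-r/4}dt,\qquad A_r=\int_It^{(1-r)/2}dt.$$

Then $\delta_r^2A_r\to c_r$, where $(c_1,c_2,c_3)=(1,2,1)$. The estimators are

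$$\hat M_1=\frac{\hat U_1}{A_1},\qquad \hat M_2=\frac{\hat U_2/A_2-\hat M_1\int\varphi'^2}{\int\varphi^2},\qquad\hat M_3=\frac{\hat U_3}{A_3\int\varphi^3}.$$

Let $U_r$ and $\tilde M_r$ be the same quantities computed from $\zeta(\psi)=-\sum_{z\in Z}\psi'(z)$. For large $n$ they depend only on the points of $Z$ below $T$. Finally, with $(a\star a)(u)=\int a(v)a(v-u)\,dv$, put

$$C_\varphi=M_2\,\varphi\star\varphi+M_1\,\varphi'\star\varphi'.$$

**Theorem 2.** *For every $K$, the following hold uniformly over $\nu\in\mathcal N_K$.*

1. *$(\hat M_r-\tilde M_r)/\delta_r\to0$ in probability for $r=1,2,3$.*
2. *The vector $\big((\tilde M_r-M_r)/\delta_r\big)_{r\le3}$ has mean tending to zero and covariance tending to $\mathrm{diag}(\sigma_1^2,\sigma_2^2,\sigma_3^2)$, where*

$$\sigma_1^2=M_2,\qquad\sigma_r^2=\frac{r!\int C_\varphi^{\,r}}{c_r\left(\int\varphi^r\right)^2}\quad(r=2,3).$$

*In particular, $\hat M_r-M_r=O_P(\delta_r)$.*

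The proof is a cumulant calculation for $Z$, followed by a comparison of the sample frequencies with the weights.

## 4 The three-moment dichotomy

Our main result is that nothing beyond these three moments can be estimated consistently.

**Theorem 3.** *Let $\nu,\nu'\in\mathcal N$. If $M_r(\nu)=M_r(\nu')$ for $r=1,2,3$, then $Q_\nu$ and $Q_{\nu'}$ are mutually absolutely continuous. Otherwise they are mutually singular. The same alternative holds for the laws of the ranked weights of $\mathbf P_Y$.*

No smoothness is assumed, and $\nu$ and $\nu'$ may have disjoint supports. In that case the two parent processes are singular, so equivalence cannot be obtained by comparing them.

### 4.1 Adding a parent

We study the children directly. Fix a horizon $H\ge1$ and observe $Z$ on $(-\infty,H]$. The finite signed measures on finite point configurations form a commutative Banach algebra. The norm $\|\cdot\|$ is total variation, and the product is convolution with respect to superposition. Thus $\Lambda_\nu\Lambda_{\nu'}=\Lambda_{\nu+\nu'}$, and the unit $1$ is the law of the empty configuration.

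For $y\le H$, let $D(y)$ be the point mass at the configuration $\{y\}$, minus $1$. Put $D(y)=0$ for $y>H$. The Poisson law with intensity $b$ is $\exp\int b(y)D(y)\,dy$. Define

$$G(x)=\int g(y-x)D(y)\,dy,\qquad D(x,m)=e^{mG(x)}-1.$$

Then $e^{mG(x)}$ is the law of the children of the parent $(x,m)$. For a signed measure $\sigma$, put

$$\Psi_\tau(\sigma)=\int_\tau^\infty\!\!\int D(x,m)h_m(x)\,\sigma(dm)\,dx,\qquad\Gamma_r(\tau)=\frac1{r!}\int_\tau^\infty G(x)^r\,dx.$$

The compound Poisson formula gives $\Lambda_\nu=\exp\Psi_0(\nu)$. Also, $\|G(x)-G(x')\|\le2|x-x'|$, and $\|G(x)\|\le2e^{H-x}$ for $x\ge H$.

We write $B=\mathcal O(s)$ if, for every integer $N\ge1$,

$$\|B\Lambda_{\nu/N}\|\le Cs.$$

The constant may depend on $N$ and $K$, but not on $\nu\in\mathcal N_K$, on $H$, or on the positions involved.

**Lemma 1.** *For $t,\tau\ge1$ we have $G(t)=\mathcal O(t^{-1/4})$ and*

$$\Psi_\tau(\sigma)=\sum_{r=1}^3M_r(\sigma)\,\Gamma_r(\tau)+\mathcal O\Big(\tau^{-1/4}\int(1+m)^5\,d|\sigma|\Big). \tag{3}$$

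The first bound says that an additional late parent is almost invisible, although it has infinitely many children. The second says that changing the marks of all late parents matters only through three moments. Together they give the equivalence in Theorem 3.

### 4.2 Properties

Three moments are just enough to recognize a constant precision function.

**Proposition 2.** *Let $\nu\in\mathcal N$.*

1. *$M_1M_3\ge M_2^2$, with equality exactly when $m$ is $\alpha$-a.e. constant. In that case $m=M_2/M_1$ and $\alpha(\mathcal X)=M_1^2/M_2$, and $Q_\nu$ is singular to $Q_{\nu'}$ for every other $\nu'\in\mathcal N$.*
2. *If $m$ is not constant, the total masses of those $\nu'\in\mathcal N$ for which $Q_{\nu'}$ is equivalent to $Q_\nu$ form exactly the interval $(M_1^2/M_2,\infty)$.*

By Theorem 2, rejecting when $\hat M_1\hat M_3-\hat M_2^2>\delta_3^{1/2}$ is a consistent test of constancy. When constancy fails, the ties determine only a lower bound for $\alpha(\mathcal X)$.

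### 4.3 Posterior

The dichotomy also describes what remains of a hyperprior after infinitely many observations.

**Proposition 3.** *Give $\nu$ any prior on $\mathcal N$, and let $\Pi\mid\nu\sim Q_\nu$. Almost surely, the posterior of $\nu$ given $\Pi$ is mutually absolutely continuous with the prior conditioned on the true value of $(M_1,M_2,M_3)$.*

### 4.4 Local asymptotic normality

Let $\ell=(M_1/M_2)^{1/2}$ and $k(u)=e^{-|u|/\ell}/(2M_2\ell)$. The Fourier transform of $k$ is $1/(M_2+M_1\omega^2)$, so

$$M_2\,k\star k+M_1\,k'\star k'=k. \tag{4}$$

Put $J_r=(c_r/r!)\int k^r$. Explicitly,

$$J_1=\frac1{M_2},\qquad J_2=\frac1{4M_1^{1/2}M_2^{3/2}},\qquad J_3=\frac1{72M_1M_2^2}.$$

Call $\nu_n\in\mathcal N$ a *local sequence at $\nu$ with direction* $\theta\in\mathbb R^3$ if $\nu_n\to\nu$ weakly as finite measures on $(0,\infty)$, $\sup_nM_6(\nu_n)<\infty$, and

$$\big(M_r(\nu_n)-M_r(\nu)\big)/\delta_r\to\theta_r,\qquad r=1,2,3.$$

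**Theorem 4.** *There are estimators $M_1^*,M_2^*,M_3^*$, depending only on $\Pi_n$, with the following properties at every $\nu\in\mathcal N$. Put $\Delta_r=J_r(M_r^*-M_r)/\delta_r$.*

1. *Under $Q_\nu$, the vector $\Delta$ converges in law to $N\big(0,\mathrm{diag}(J_1,J_2,J_3)\big)$.*
2. *For every local sequence with direction $\theta$,*

$$\log\frac{dQ_{\nu_n,n}}{dQ_{\nu,n}}=\sum_{r=1}^3\Big(\theta_r\Delta_r-\tfrac12\theta_r^2J_r\Big)+o_{Q_\nu}(1).$$

Suppose that $\nu$ has at least three support points. Then there are bounded functions $w_q$ with $\int m^rw_q\,d\nu=1_{\{r=q\}}$ for $r,q\in\{1,2,3\}$. The measures $\nu_{n,\theta}=(1+\sum_q\theta_q\delta_qw_q)\nu$ realize every direction. The local asymptotic minimax theorem (Hájek (1972)) then gives, for any estimator $\check M_r(\Pi_n)$,

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le c}\delta_r^{-2}\,E_{\nu_{n,\theta}}\big(\check M_r-M_r(\nu_{n,\theta})\big)^2\ge J_r^{-1}.$$

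The right side is the variance of the limit law of $(M_r^*-M_r)/\delta_r$.

To prove Theorem 4, we match the variances in Theorem 2 with the following bound on the information. We write $S\cdot\Lambda$ for the measure with density $S$ with respect to $\Lambda$.

**Lemma 2.** *Take a local sequence with direction $\theta$, and put $v=\sum_r\theta_r^2J_r$. Let $\Lambda_s=\Lambda_{(1-s)\nu+s\nu_n}$, with horizon $H=T+\sqrt T$. Then, uniformly in $s\in[0,1]$,*

$$\frac{d\Lambda_s}{ds}=S_s\cdot\Lambda_s+R_s,\qquad\int S_s^2\,d\Lambda_s\le v+o(1),\qquad\|R_s\|=o(1).$$

### 4.5 Comparison with earlier results

The closest work on these partitions is Gnedin and Iksanov (2020). They prove functional limit theorems for cluster counts in nested occupancy schemes with the same fragmentation law at each level. This includes our model when $m$ is constant and equal to $\alpha(\mathcal X)$. Their second-level limit is an integrated Brownian motion, whose centring and scale correspond to $M_1$ and $M_2$. The third moment does not appear in such a limit, and weak convergence cannot show that further parameters are impossible to learn.

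The fourth-root rate has the same origin as the rate for a diffusion observed with noise (Gloter and Jacod (2001)). The statistic $\hat U_2$ is a form of pre-averaging (Jacod et al. (2009)). Duval (2014) shows that coarse sampling of a compound Poisson process can erase its jump law beyond the low-order moments. Her results concern sequences of experiments with a growing mesh, whereas Theorem 3 compares the null sets of two fixed infinite objects.

In form, Theorem 3 resembles the dichotomy of Kakutani (1948), but the laws here are not products. Among the tools, calculation in a convolution algebra goes back to Le Cam (1960). Relations between beta and gamma processes, of the kind used in Proposition 1, appear in Broderick et al. (2015).

## 5 Examples

Consider first two EDPs whose conditional precisions have no value in common.

- In the first, $\alpha(\mathcal X)=8$, and $m$ equals $1$ or $3$ with probability $1/2$ each.
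- In the second, $\alpha(\mathcal X)=7$, and $m$ equals $2$ or $4$ with probabilities $6/7$ and $1/7$.

The partition laws differ, since $\Pr(Y_1=Y_2)$ is $1/24$ for the first and $11/280$ for the second. However, both have $(M_1,M_2,M_3)=(16,40,112)$. By Theorem 3, every almost sure property of the ranked weights of $\mathbf P_Y$ under one model also holds under the other.

Next, give the conditional precisions independent gamma priors, as in the application of Wade et al. (2011). Write $a$ for the shape, $b$ for the rate and $\alpha_0=\alpha(\mathcal X)$. After integrating out the precisions, the partition has law $Q_\nu$ with $\nu=\alpha_0\,\mathrm{Gamma}(a,b)$. We have

$$\gamma:=\frac{M_1M_3}{M_2^2}=\frac{a+2}{a+1},\qquad b=\frac{(a+1)M_1}{M_2},\qquad\alpha_0=\frac{M_1^2}{M_2(2-\gamma)}.$$

All three hyperparameters can therefore be learned from the ties. By Theorem 4 and the delta method, the efficient estimator of $\alpha_0$ satisfies

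$$\sqrt{\log\log n}\,\big(\alpha_0^*/\alpha_0-1\big)\to N(0,\,72\,\alpha_0b/a).$$

For $a=2$, $b=1$ and $\alpha_0=2.5$, the limiting variance is $90$. Thus, when $X$ is latent and $a,b$ are unknown, consistency for $\alpha_0$ offers little at any feasible sample size.

## 6 Final remarks

Under our assumptions, the infinitely many precision parameters of an EDP leave three consistently estimable traces in the ties of its second coordinate. The remaining features of $\nu$ may change the likelihood, but the likelihood ratio between two measures with the same three moments has a finite positive limit.

The sixth moment is used to control the variance of $U_3$, and we do not claim that it is necessary. We have not treated base measures with atoms, more than two levels of nesting, or Pitman–Yor conditionals. It would be interesting to know how many parameters can be learned in those cases.

## Appendix

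Constants are uniform over $\mathcal N_K$. They may depend on the fixed functions $\varphi$ and $\kappa$.

**Proof of Proposition 1.** Consider a parent $(x,m)$ and put $v=e^{-x}$. The masses $w=e^{-y}$ of its children form a Poisson process with intensity $mw^{-1}e^{-w/v}dw$. Their sum is $v$ times a $\mathrm{Gamma}(m,1)$ variable. It is independent of the ranked normalized masses, which are Poisson–Dirichlet with parameter $m$ (Kingman (1975)).

The pairs $(v,m)$ have intensity $v^{-1}(1-v)^{m-1}dv\,\nu(dm)$. The substitution $s=1/v-1$ gives

$$\int_0^1\frac{(1-v)^{m-1}}{v}\,\frac{w^{m-1}e^{-w/v}}{v^m\Gamma(m)}\,dv=\frac{e^{-w}}w.$$

So the family totals and their marks form a Poisson process with intensity $w^{-1}e^{-w}dw\,\nu(dm)$. The totals sum to a $\mathrm{Gamma}(M_0,1)$ variable. After normalization they are Poisson–Dirichlet with parameter $M_0$, with i.i.d. marks from $\nu/M_0$. Each is split independently according to its mark. This is (1), up to order. □

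**Proof of Theorem 2.** *Cumulants.* Put $M_j(x)=\int m^jh_m(x)\,\nu(dm)$. By (2), for $1\le j\le6$ this function is integrable on $(0,1)$ and bounded on $[1,\infty)$. For $j\le3$ it equals $M_j+O(e^{-x})$ on $[1,\infty)$.

For bounded, compactly supported $f$, write $\bar f(x)=\int g(y-x)f(y)\,dy$. Conditioning on the parents gives

$$\log Ee^{iZ(f)}=\iint\Big(\exp\big\{m\,\overline{(e^{if}-1)}(x)\big\}-1\Big)h_m(x)\,dx\,\nu(dm).$$

Hence, for $j\le6$,

$$\mathrm{cum}\big(Z(f_1),\dots,Z(f_j)\big)=\sum_\pi\int_0^\infty M_{|\pi|}(x)\prod_{B\in\pi}\overline{f_B}(x)\,dx, \tag{5}$$

where $\pi$ runs over the partitions of $\{1,\dots,j\}$ and $f_B=\prod_{i\in B}f_i$.

Let $\varphi$ vanish outside $[-R,R]$. Put $\mathcal I_t=[t-R\sqrt t,t+R\sqrt t]$ and $\zeta_t=\zeta(\psi_t)$. Call $s$ and $t$ *near* if $|s-t|\le(2R+2)\sqrt{\max(s,t)}$, and *far* otherwise.

A singleton block $-\psi_t'$ contributes a factor $\tilde\psi_t$ to (5). This factor is $\psi_t$ smoothed by the probability density $g'$, so $\int\tilde\psi_t=0$. By (2),

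$$|\tilde\psi_t(x)-\psi_t(x)|\le Ct^{-3/4}e^{-\mathrm{dist}(x,\mathcal I_t)}. \tag{6}$$

Thus $|\tilde\psi_t|$ has supremum $O(t^{-1/4})$ and integral $O(t^{1/4})$.

Now let $B$ be a block with $|B|\ge2$ that contains $-\psi_t'$, and whose other members are $-\chi'$ or functions $-\psi_s'$ with $s$ near $t$. Then

$$|\overline{f_B}(x)|\le Ct^{1/2-3|B|/4}\,e^{-(x-t-R\sqrt t)_+}. \tag{7}$$

This factor has supremum $O(1/t)$ and integral $O(1)$ over $x>0$.

Substituting (6) and (7) in (5), and using $E\lambda(y)=M_1y+O(1)$ for the one-block term of the variance, we get

$$E\zeta_t=O(e^{-ct}),\qquad E\zeta_t^2=C_\varphi(0)+O(t^{-1/2}),\qquad E\zeta_t^3=M_3t^{-1/4}\!\int\varphi^3+O(t^{-3/4}). \tag{8}$$

In the same way, $\mathrm{Cov}(\zeta_t,\zeta_{t+u\sqrt t})\to C_\varphi(u)$, uniformly for bounded $u$.

At near positions, cumulants of order $j\in\{3,\dots,6\}$ are $O(t^{-1/4})$. Indeed, the partition into singletons contributes $O(t^{1/2-j/4})$, and every other partition contributes $O(t^{-3/4})$.

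If $s<t$ are far, the intervals $\mathcal I_s$ and $\mathcal I_t$ are at least $2\sqrt t$ apart. In a mixed cumulant of $\zeta_s$ and $\zeta_t$, a block containing both functions vanishes. A term with a $t$-singleton is $O(e^{-\sqrt t})$. Every remaining term has a $t$-factor bounded by $C/t$ and an $s$-factor with integral $O(s^{1/4})$. Therefore

$$\mathrm{Cov}(\zeta_s^q,\zeta_t^r)=O(s^{1/4}/t),\qquad q,r\le3. \tag{9}$$

*Means and covariances.* By (8),

$$EU_2=C_\varphi(0)A_2+O(\log T),\qquad EU_3=M_3A_3\int\varphi^3+O(1).$$

For bounded $u$, $\mathrm{Cov}(\zeta_t^r,\zeta_{t+u\sqrt t}^r)$ converges to its Gaussian value. This is $2C_\varphi(u)^2$ for $r=2$, and $6C_\varphi(u)^3+9C_\varphi(0)^2C_\varphi(u)$ for $r=3$. Note that $\int C_\varphi=0$. By (9), far pairs contribute $O(T^{1/4})$ to $\mathrm{Var}\,U_2$ and $O(1)$ to $\mathrm{Var}\,U_3$. Hence

$$\mathrm{Var}\,U_r=\Big(r!\int C_\varphi^{\,r}+o(1)\Big)A_r,\qquad r=2,3.$$

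The same split gives $\mathrm{Cov}(U_2,U_3)=O(T^{1/4})$.

For the plateau, (5) gives $EU_1=M_1A_1+o(1)$ and $\mathrm{Var}\,U_1=(M_2+o(1))T$; the one-block term of the variance is $O(T^{1/4})$. Its singleton factor is bounded by one. By (6) and (7), the cumulant of $U_1$ with $j$ copies of $\zeta_t$ is therefore $O(t^{1/4})$ for $j=1$ and $O(1)$ for $j=2,3$. So $\mathrm{Cov}(U_1,\zeta_t^2)=O(1)$ and $\mathrm{Cov}(U_1,\zeta_t^3)=O(t^{1/4})$. It follows that $\mathrm{Cov}(U_1,U_r)=O(\sqrt T)$ for $r=2,3$.

All three cross-covariances are $o(\sqrt{A_qA_r})$. This proves part 2.

*From $Z$ to the sample.* The point $z$ has weight $p$ with $-\log p=z+\log W$, and $\log W$ is uniformly tight. Let $U_r^w$ be $U_r$ computed from $Z$ shifted by $w$.

The $w$-derivative of the shifted $\zeta_t$ is $t^{-1/2}$ times the same statistic built from $\varphi'$. For bounded $w$, the estimates above bound the fourth moments of both statistics. Hence $E|\partial_wU_2^w|=O(\log T)$ and $E|\partial_wU_3^w|=O(1)$. Formula (5) also gives $E|\partial_wU_1^w|=O(1)$. Integrating over bounded intervals of $w$ shows that

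$$U_r^{\log W}-U_r=o_P(\sqrt{A_r}).$$

Put $a=\exp(T^{3/4}/2)$ and condition on the weights. At most $n$ atoms have $np\ge a$. The others can be collected into at most $n+1$ groups, each of mass at most $2a/n$. By Bernstein's inequality, the following hold outside an event of probability $O(ne^{-c\sqrt a})=o(1)$:

- every atom of the first kind has a count $N$ with $|N/(np)-1|\le a^{-1/4}$;
- every group has a count of at most $3a$.

Atoms of the second kind then lie beyond the supports of all the test functions, both at their true and at their estimated positions. There are $O_P(T^2)$ atoms of the first kind. Thus $\hat U_r-U_r^{\log W}=O_P(T^7a^{-1/4})=o_P(1)$, which proves part 1. □

**Products and scores.** Since $\Lambda_{\nu/N}=\Lambda_{\nu/2N}^2$, we have $\mathcal O(s)\,\mathcal O(s')=\mathcal O(ss')$. Multiplication by a probability measure preserves $\mathcal O(s)$.

Let $\mathcal E$ be the disjoint union of the possible parents $(x,m)$ with $x\ge1$ and the possible children $y\ge1$. We call $x$ or $y$ the *position*. Let $\rho$ be the measure $h_m(x)\,dx\,\nu(dm)$ on the first part and $M_1y\,dy$ on the second. For $F\in L^2(\rho^p)$ supported on bounded positions, put

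$$D^p(F)=\int F(e_1,\dots,e_p)\,D(e_1)\cdots D(e_p)\,d\rho^p.$$

**Lemma 3.** *For each $p$, $D^p(F)=\mathcal O(\|F\|_2)$. Moreover, for every $\varepsilon>0$ there is $\tau=\tau(\varepsilon,K)$ with the following property. If $F_1,F_2,F_3$ are supported on positions at least $\tau$, then*

$$\sum_{p=1}^3D^p(F_p)\Lambda_\nu=S\cdot\Lambda_\nu+R,$$

*where $\int S^2d\Lambda_\nu\le(1+\varepsilon)\sum_pp!\,\|F_p\|_2^2$ and $\|R\|\le\varepsilon\sum_p\|F_p\|_2$.*

*Proof.* Fix $N\ge2$ and construct the parents and children with precision measure $\nu/N$. Let

$$\Omega_y=\{\lambda(y)\ge(1-1/N)M_1y/N\}.$$

The exponential formula for the parents gives $Ee^{-s(\lambda(y)-E\lambda(y))}\le e^{Cs^2y}$ for $s\ge0$. Hence $\Pr(\Omega_y^c)\le Ce^{-cy}$, with constants depending on $N$.

Define a random signed measure $\xi$ on $\mathcal E$. On the first part it is $N$ times the parent process, minus $\rho$. On the second part it is

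$$\xi(dy)=M_1y\,1_{\Omega_y}\big(Z(dy)/\lambda(y)-dy\big).$$

The second part is centred given the parents. Consequently,

$$E\xi(f)=0,\qquad E\xi(f)^2\le\frac{N^2}{N-1}\|f\|_2^2. \tag{10}$$

Apply the Mecke equation (Last and Penrose (2017), Theorem 4.1) to the parents, and conditionally to the children. For a bounded function $\Phi$ of the observed configuration,

$$E[\Phi(Z)\xi(f)]=\int f(e)\,\big(D(e)\Lambda_{\nu/N}-\beta(e)\big)(\Phi)\,\rho(de). \tag{11}$$

Here $\beta=0$ on the first part, and $\beta(y)$ is $D(y)$ times the law of $Z$ restricted to $\Omega_y^c$. In particular, $\|\beta(y)\|\le Ce^{-cy}$.

Take $p$ independent copies of this system. In $D^p(F)\Lambda_{\nu/N}^p$, write each factor $D(e_i)\Lambda_{\nu/N}$ as the sum of $\beta(e_i)$ and the measure in (11), and expand.

The term without any $\beta$ is the image, under superposition, of the density $(\xi_1\otimes\dots\otimes\xi_p)(F)$. Applying (10) to each copy in turn bounds its second moment by $(N^2/(N-1))^p\|F\|_2^2$.

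For the other terms, use the same bound in the variables without $\beta$, and the Cauchy–Schwarz inequality in the rest. Their total norm is at most $Ce^{-c\tau}\|F\|_2$ when all positions are at least $\tau$. Since $N$ is arbitrary, taking $\tau=1$ proves the first assertion.

For the second, write $\Lambda_\nu=\Lambda_{\nu/N}^N$ and average the representation over all $\binom Np$ choices of $p$ copies. Densities belonging to different subsets of copies, of equal or different sizes, are orthogonal. The resulting density has second moment at most

$$\sum_{p=1}^3\binom Np^{-1}\Big(\frac{N^2}{N-1}\Big)^p\|F_p\|_2^2.$$

The coefficients tend to $p!$ as $N\to\infty$. Choose $N$ and then $\tau$, and let $S$ be the conditional expectation of this density given the observed superposition. □

We write $L_p(t)$ for any measurable family $D^p(F_t)$ such that $\|F_t\|_2\le Ct^{-p/4}$ and $F_t$ is supported on positions $y$ with $|\sqrt y-\sqrt t|\le C$. Then $L_p(t)=\mathcal O(t^{-p/4})$ and $L_pL_q=L_{p+q}$. Kernels with disjoint supports are orthogonal, so Lemma 3 gives

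$$\int_a^bL_p(t)\,dt=\mathcal O\bigg(\Big(\int_a^bt^{(1-p)/2}dt\Big)^{1/2}\bigg),\qquad\sum_iL_p(t_i)=\mathcal O\bigg(\Big(\sum_it_i^{-p/2}\Big)^{1/2}\bigg). \tag{12}$$

The second bound is for finite sums in which the $\sqrt{t_i}$ are at least one apart.

**Proof of Lemma 1.** *The bound on $G$.* For $j=0,1,2$, put $B_j(x)=\int m^jD(x,m)\,\nu(dm)$. By (2), the average of $B_j$ over $[t,t+\sqrt t]$ is $L_1(t)+\mathcal O(e^{-t})$.

For $t\le x\le t+3\sqrt t$, put $V=G(x)-G(t)$. Its kernel $g(y-x)-g(y-t)$ is bounded by one and decays exponentially outside $[t,x]$. Hence $V=L_1(t)+\mathcal O(e^{-\sqrt t})$. Taylor's formula gives

$$e^{mG(x)}=e^{mG(t)}\sum_{i<q}\frac{(mV)^i}{i!}+\frac{(mV)^q}{q!}P. \tag{13}$$

Here $P$ is a probability measure, being a mixture of the Poisson laws $e^{m((1-s)G(t)+sG(x))}$.

We use (13) three times. With $q=1$, it gives $B_j(x)-B_j(t)=\mathcal O(t^{-1/4})$. Averaging over $x\in[t,t+\sqrt t]$ yields $B_j(t)=\mathcal O(t^{-1/4})$.

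With $q=2$, it gives

$$B_1(x)-B_1(t)=(M_2+B_2(t))V+\mathcal O(t^{-1/2}).$$

Averaging again yields $B_1(t)=L_1(t)+\mathcal O(t^{-1/2})$.

With $q=3$, it gives

$$\begin{aligned}B_0(x)-B_0(t)&=(M_1+B_1(t))V+\tfrac12(M_2+B_2(t))V^2+\mathcal O(t^{-3/4})\\&=M_1\big(G(x)-G(t)\big)+L_2(t)+\mathcal O(t^{-3/4}).\end{aligned}$$

Sum the last identity over consecutive points $t_i=(\sqrt t+i)^2$, $i\ge0$. Both $B_0$ and $G$ tend to zero in norm at infinity. By (12),

$$M_1G(t)=B_0(t)+\mathcal O\bigg(\Big(\sum_it_i^{-1}\Big)^{1/2}+\sum_it_i^{-3/4}\bigg)=\mathcal O(t^{-1/4}).$$

*A local expansion.* Fix a bounded, piecewise continuous probability density $\kappa$ with compact support. Put

$$\kappa_t(x)=t^{-1/2}\kappa\big((x-t)/\sqrt t\big),\qquad b_t(y)=g(y-t)-\int\kappa_t(x)g(y-x)\,dx.$$

For large $t$, define $f_t$ on $\mathcal E$ by

$$f_t(x,m)=\frac{m\,\kappa_t(x)}{M_2},\qquad f_t(y)=\frac{b_t(y)}{M_1y}\,1_{\{|y-t|\le C\sqrt t\}}.$$

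Here $C$ is so large that the discarded part of $|b_t|$ has integral $O(e^{-\sqrt t})$. For the remaining bounded range of $t$, put $f_t=0$. Then $D^1(f_t)$ is of type $L_1(t)$.

Up to an exponentially small error, the children contribute $G(t)-\int\kappa_tG$ to $D^1(f_t)$. By Taylor's formula and the bound just proved, the parents contribute

$$\int\kappa_t(x)\Big(G(x)+\frac{M_3}{2M_2}G(x)^2\Big)dx+\mathcal O(t^{-3/4}).$$

Thus $G(t)=D^1(f_t)+\mathcal O(t^{-1/2})$. Substituting this in the quadratic term improves it to $G(t)=D^1(f_t)+L_2(t)+\mathcal O(t^{-3/4})$. Taking powers,

$$G(t)^r=D^r(f_t^{\otimes r})+L_{r+1}(t)+\mathcal O(t^{-(r+2)/4}). \tag{14}$$

*Formula (3).* For $r=4$, (12) and (14) give $\Gamma_4(\tau)=\mathcal O(\tau^{-1/4})$. In $\Psi_\tau(\sigma)$, replace $h_m$ by $1$, at a cost of $Ce^{-\tau}\int(1+m)\,d|\sigma|$ in norm. Then expand $e^{mG(x)}$ to fourth order. The remainder is $\mathcal O(m^5x^{-5/4})$, and its integral over $x\ge\tau$ has the order claimed. □

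**Proof of Theorem 3.** Suppose that one of the three moments differs. By Theorem 2, its estimator converges almost surely along a subsequence under both laws, to different limits. So $Q_\nu\perp Q_{\nu'}$. The partition is sampled from the weights by a fixed Markov kernel, so the laws of the weights are singular too.

Suppose now that the three moments agree. By Proposition 1, it suffices to prove $\Lambda_\nu\sim\Lambda_{\nu'}$ on the whole line, where $\sim$ denotes equivalence. The total variation distance between two such laws is the limit of the distances at finite horizons. The bounds from Lemma 1, being uniform in $H$, therefore remain available.

Write $\Lambda_\nu^{\le\tau}$ and $\Lambda_\nu^{>\tau}$ for the laws of the children of the parents with $x\le\tau$ and with $x>\tau$.

*Early parents.* Let $\Lambda$ be the product of $\Lambda_{\nu/2}$ and any Cox law. We claim that

$$\Lambda_{\nu''}^{\le\tau}\Lambda\sim\Lambda\qquad\text{for all }\nu''\in\mathcal N,\ \tau\ge1. \tag{15}$$

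First, adding an integrable $b\ge0$ to a strictly positive intensity $\lambda$ gives an equivalent Poisson law. The density is $e^{-\int b}\prod_z(1+b(z)/\lambda(z))$. By conditioning, the same holds for Cox laws with strictly positive intensity.

Condition on the parents of the first factor in (15). Their children have the Poisson law $P_b$ with $b=\sum_im_i\,g(\cdot-x_i)$, and $c=\sum_im_i$ is finite by (2). For $t\ge\tau$, the function $b_t=b-c\,g(\cdot-t)$ is non-negative and integrable. Hence

$$P_{b_t}\Lambda\sim\Lambda,\qquad P_b\Lambda=P_{b_t}e^{cG(t)}\Lambda\sim e^{cG(t)}\Lambda.$$

By Lemma 1, $\|e^{cG(t)}\Lambda-\Lambda\|\le Cct^{-1/4}\to0$. Thus $P_b\Lambda$ is a total variation limit of the laws $P_{b_t}\Lambda\ll\Lambda$. Likewise, $\Lambda$ is a limit of the laws $e^{cG(t)}\Lambda\ll P_b\Lambda$. So $P_b\Lambda\sim\Lambda$, and integrating over the parents proves (15).

*Late parents.* Let $\bar\nu=(\nu+\nu')/2$. By (15), both $\Lambda_\nu^{\le\tau}\Lambda_{\bar\nu}^{>\tau}$ and $\Lambda_{\bar\nu}$ are equivalent to $\Lambda_{\nu/2}\Lambda_{\nu'/2}^{>\tau}$. At any finite horizon,

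$$\Lambda_\nu^{\le\tau}\Lambda_{\bar\nu}^{>\tau}-\Lambda_\nu=\Psi_\tau(\bar\nu-\nu)\int_0^1\Lambda_\nu^{\le\tau}\Lambda^{>\tau}_{\nu+s(\bar\nu-\nu)}\,ds.$$

Each law in the integral has $\Lambda_{\nu/2}$ as a factor, and the first three moments of $\bar\nu-\nu$ vanish. By (3), the difference has norm $O(\tau^{-1/4})$. Letting $\tau\to\infty$ gives $\Lambda_\nu\ll\Lambda_{\bar\nu}$.

Conversely, (15) shows that $\Lambda_{\bar\nu}^{\le\tau}\Lambda_\nu^{>\tau}$ and $\Lambda_\nu$ are both equivalent to $\Lambda_{\nu/2}\Lambda_{\nu/2}^{>\tau}$. The same interpolation shows that $\Lambda_{\bar\nu}^{\le\tau}\Lambda_\nu^{>\tau}\to\Lambda_{\bar\nu}$ in total variation. Hence $\Lambda_{\bar\nu}\ll\Lambda_\nu$.

Exchanging $\nu$ and $\nu'$, we obtain $\Lambda_\nu\sim\Lambda_{\bar\nu}\sim\Lambda_{\nu'}$. □

**Proof of Proposition 2.** Let $V$ have law $m\,\nu(dm)/M_1$. Its mean is $a=M_2/M_1$, its variance is $s^2=(M_1M_3-M_2^2)/M_1^2$, and $M_0=M_1E(1/V)$. If $s=0$, the three moments determine $\nu$. Part 1 now follows from Theorem 3.

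If $s>0$, Jensen's inequality gives $E(1/V)>1/a$. For $0<\varepsilon<a$, the law on $\{a-\varepsilon,\,a+s^2/\varepsilon\}$ with mean $a$ has variance $s^2$. Its value of $E(1/V)$ is continuous in $\varepsilon$, and tends to $1/a$ and to $\infty$ at the two ends of the range. This proves part 2. □

**Proof of Proposition 3.** By Theorem 2, the vector $M=(M_1,M_2,M_3)$ is almost surely a function of $\Pi$ under the joint law. Given $M$, Theorem 3 shows that the laws $Q_\nu$ are equivalent to one another, and hence to their mixture. By Fubini's theorem, the conditional joint law of $(\nu,\Pi)$ is equivalent to the product of its marginals. It therefore has a strictly positive density with respect to that product, and Bayes' formula gives the claim. □

**Proof of Lemma 2.** Put $\sigma_n=\nu_n-\nu$, so that $d\Lambda_s/ds=\Psi_0(\sigma_n)\Lambda_s$. For large $n$, all the measures $\nu+s\sigma_n$ lie in one class $\mathcal N_K$. We apply the preceding estimates at these measures.

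*Reduction to three moments.* Fix $\tau\ge1$. Since $G(x)=\mathcal O(1)$ for $x\ge0$, we have $D(x,m)=\mathcal O(m)$ and $D(x,m)-D(x,m')=\mathcal O(|m-m'|)$. Consider the functions

$$m\mapsto\int_0^\tau\big(D(x,m)\Lambda_s\big)(\Phi)\,h_m(x)\,dx,$$

indexed by $n$, $s$ and $|\Phi|\le1$. By (2) and the continuity of $m\mapsto h_m$ in $L^1(0,\tau)$, they are uniformly bounded and equicontinuous at each $m>0$. Weak convergence is uniform over such a family (Ranga Rao (1962)). Hence

$$\sup_s\big\|\big(\Psi_0(\sigma_n)-\Psi_\tau(\sigma_n)\big)\Lambda_s\big\|\to0.$$

Also, $M_r(\sigma_n)\to0$ and $\Gamma_r(1)-\Gamma_r(\tau)=\mathcal O(\tau)$. Apply (3), and let $n\to\infty$ and then $\tau\to\infty$. This gives

$$\sup_s\Big\|\frac{d\Lambda_s}{ds}-\sum_{r=1}^3M_r(\sigma_n)\Gamma_r(1)\Lambda_s\Big\|\to0. \tag{16}$$

*The three scores.* With $\tau_n=\log\log T$, put

$$F_r=\frac1{r!}\int_{\tau_n}^{H+\sqrt T}f_t^{\otimes r}\,dt.$$

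The parts of $\Gamma_r(1)$ outside this range are $\mathcal O(\tau_n)$. By (12), the last two terms of (14) integrate to $\mathcal O(T^{1/4})$, $\mathcal O(\log T)$ and $\mathcal O(1)$ for $r=1,2,3$ respectively. All these errors are of smaller order than $1/\delta_r$. So $\Gamma_r(1)$ may be replaced by $D^r(F_r)$ in (16).

Let $\eta(u)=1_{\{u\ge0\}}-\int_{-\infty}^u\kappa$. Then $b_t(t+u\sqrt t)\to\eta(u)$ boundedly for $u\ne0$. As $n,t\to\infty$, uniformly in $s$,

$$\sqrt t\,\langle f_t,f_{t+u\sqrt t}\rangle\to k_\kappa(u):=\frac{(\kappa\star\kappa)(u)}{M_2}+\frac{(\eta\star\eta)(u)}{M_1}.$$

The left side is bounded and vanishes for large $|u|$. Therefore

$$\delta_r^2\,r!\,\|F_r\|_2^2=\frac{\delta_r^2}{r!}\iint\langle f_t,f_{t'}\rangle^r\,dt\,dt'\to\frac{c_r}{r!}\int k_\kappa^{\,r}.$$

Take for $\kappa$ a normalized truncation of the density $M_2k$. As the truncation is removed, $\kappa\to M_2k$ and $\eta\to-M_1k'$ in $L^1\cap L^2$. By (4), $k_\kappa\to k$ in $L^1\cap L^\infty$. The last limit is thus arbitrarily close to $J_r$.

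Apply Lemma 3 to the kernels $M_r(\sigma_n)F_r$. For every $\varepsilon>0$ and all large $n$, we obtain the required decomposition with $\int S_s^2d\Lambda_s\le v+\varepsilon$ and $\|R_s\|\le\varepsilon$. □

**Proof of Theorem 4.** *The estimators.* Choose admissible functions $\varphi_j$ that converge to $e^{-|u|}$ in the Sobolev space $W^{1,2}$ and stay bounded in $W^{1,1}$. To obtain them, truncate and smooth $e^{-|u|}$, and subtract an increasingly wide bump with the same integral.

If $\ell_j\to\ell$, then $\varphi=\varphi_j(\cdot/\ell_j)/(2M_2\ell)$ converges to $k$ in $W^{1,2}$. By Young's inequality and (4), $C_\varphi\to k$ in $L^2\cap L^\infty$. The variances $\sigma_r^2$ are unchanged when $\varphi$ is multiplied by a constant. Those of $\varphi_j(\cdot/\ell_j)$ therefore tend to $1/J_r$.

Let $j=j_n\to\infty$ so slowly that $j\delta_2\to0$ and that the conclusions of Theorem 2 hold uniformly over $\mathcal N_j$ and over the finitely many functions

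$$\varphi_j(\cdot/\ell'),\qquad\ell'\in\{1/j,2/j,\dots,j\}.$$

We also require the corresponding test functions to be supported below $T$.

Estimate $\ell$ by $(\hat M_1/\hat M_2)^{1/2}$, computed with one fixed $\varphi$ and set to $1$ when undefined. Round it to the nearest grid point $\ell'$, and let $M^*$ be the estimator based on $\varphi_j(\cdot/\ell')$.

With $Q_\nu$-probability tending to one, $\ell'$ is $\lfloor j\ell\rfloor/j$ or the next grid point. We first treat either of these two deterministic choices.

*The likelihood of $Z$.* Use the notation of Lemma 2, and write $E_s$ for expectation under $\Lambda_s$. Put

$$\Theta=\sum_r\theta_rJ_r\big(\tilde M_r-M_r(\nu)\big)/\delta_r.$$

By Theorem 2, $E_s\Theta=sv+o(1)$ and $\mathrm{Var}_s\Theta=v+o(1)$, uniformly in $s$.

Let $\Theta^a$ be $\Theta$ clipped to $[-a,a]$, where $a>v$, and put $\Xi_s=\Theta^a-sv$. Then $E_s\Xi_s^2\le v+o(1)$. Since $d\Lambda_s/ds$ has total mass zero, Lemma 2 gives

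$$E_s(S_s\Xi_s)=\frac d{ds}E_s\Theta^a+o(1).$$

Consequently,

$$\Big\|\frac{d\Lambda_s}{ds}-\Xi_s\cdot\Lambda_s\Big\|^2\le2E_s(S_s-\Xi_s)^2+o(1)\le4\Big(v-\frac d{ds}E_s\Theta^a\Big)+o(1).$$

Clipping changes each mean by at most $E_s\Theta^2/a\le C/a$. Integrating over $s$ therefore gives

$$\int_0^1\Big\|\frac{d\Lambda_s}{ds}-\Xi_s\cdot\Lambda_s\Big\|\,ds\le Ca^{-1/2}+o(1).$$

On $\{|\Theta|\le b\}$, with $b\le a$, multiply by the integrating factor $e^{-s\Theta+s^2v/2}$ and integrate in $s$. Letting $n\to\infty$ and then $a\to\infty$, we find that for every $b$,

$$\big\|1_{\{|\Theta|\le b\}}\cdot\big(\Lambda_1-e^{\Theta-v/2}\cdot\Lambda_0\big)\big\|\to0. \tag{17}$$

*The likelihood of $\Pi_n$.* Let $\Pi_n'$ be sampled from the normalized masses $e^{-z}$ with $z\le H$, and let it be the one-block partition if there are none. This sampling kernel does not depend on $\nu$. So (17) also holds for the joint laws of the observed configuration and $\Pi_n'$.

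We have $nE\sum_{z>H}e^{-z}=O(Te^{-\sqrt T})$, and $1/W$ is uniformly tight. Hence $\Pi_n'$ can be coupled to equal $\Pi_n$ with probability tending to one, under both $\nu$ and $\nu_n$.

Let $\hat\Theta$ be $\Theta$ with $\hat M$ in place of $\tilde M$. By Theorem 2, $\hat\Theta-\Theta\to0$ in probability under both laws. For any continuous $\omega$ with compact support, (17) now yields

$$\big\|\omega(\hat\Theta)\cdot\big(Q_{\nu_n,n}-e^{\hat\Theta-v/2}\cdot Q_{\nu,n}\big)\big\|\to0. \tag{18}$$

Since $\hat\Theta$ is tight, this is the expansion in part 2.

*Normality.* Every $\theta$ with $\theta_3>0$ is the direction of a local sequence. To see this, multiply the marks independently by $1\pm\varepsilon$, with equal probabilities. This multiplies $M_1M_3/M_2^2$ by

$$\frac{1+3\varepsilon^2}{(1+\varepsilon^2)^2}=1+\varepsilon^2+O(\varepsilon^4).$$

Choose $\varepsilon_n\to0$ so that this ratio has the value required by the moments $M_r+\theta_r\delta_r$. Then rescale the marks and the total mass, by factors tending to one, to obtain the required $M_1$ and $M_2$.

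The statistic $\hat\Theta$ is also tight under $Q_{\nu_n,n}$. By (18), every subsequential limit $\Delta^\infty$ of the tight vector $\Delta$ under $Q_\nu$ satisfies

$$E\exp\Big(\sum_r\theta_r\Delta_r^\infty\Big)=\exp\Big(\tfrac12\sum_r\theta_r^2J_r\Big)\qquad\text{whenever }\theta_3>0.$$

A Laplace transform on an open set determines the law, which proves part 1.

Finally, both deterministic grid choices satisfy the same likelihood expansion for an open set of directions. Their vectors $\Delta$ therefore differ by $o_{Q_\nu}(1)$, and both conclusions pass to $M^*$. □
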